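# Dimension Thresholds for Prescribed Cluster Consensus on Cooperative and Signed Matrix-weighted Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many state dimensions are needed to produce a prescribed partition of the agents into $l$ clusters by choosing semi-definite matrix weights. The undirected topology is given. It switches, with a dwell time, among finitely many recurring graphs. The integral graph may have any size, and is assumed to stay connected when any $k$ or fewer clusters are deleted, where $1\le k<l$. For cooperative weights, the worst-case dimension is exactly $\lceil 2l/(k+1)\rceil-1$. For simultaneously structurally balanced weights, with $l$ and $k$ even, it is exactly $\lceil 2l/(k+2)\rceil-1$. If the edge signs can be chosen freely and $k\ge3$, dimension two suffices for every $l$. Free signs also realize every partition of a 4-edge-connected non-bipartite graph in dimension two.

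## 1. Introduction

A connected matrix-weighted network can settle into several clusters, because its Laplacian may have a large null space (Trinh et al., 2018). For signed switching networks, Pan et al. (2021) expressed the steady state through the null space of the integral network, and suggested that this mechanism could be used to design cluster structures. These works, and the recent study of subspace consensus (Pan et al., 2026), analyze given weights. Existing methods for assigning clusters choose the graph (Sharf and Zelazo, 2022) or add and remove links (Gambuzza and Frasca, 2021).

When the topology is fixed, nonnegative scalar weights can only produce connected clusters. Matrix weights let two agents agree through intermediaries that disagree with both of them, at the cost of extra state dimensions. How many dimensions are needed, and how does the answer depend on structural balance?

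This paper answers the question in terms of the number $l$ of clusters and the number $k$ of clusters whose deletion the integral graph can withstand. There are three contributions.

| Admissible weights | Worst-case dimension | Range |
|---|---|---|
| Cooperative | $\lceil 2l/(k+1)\rceil-1$ | $1\le k\le l-1$ |
| Simultaneously structurally balanced | $\lceil 2l/(k+2)\rceil-1$ | $l,k$ even, $2\le k\le l-2$ |
| Freely signed | at most $2$ | $3\le k\le l-1$ |

The cooperative weights used here form a bearing Laplacian (Zhao and Zelazo, 2016), whose null vectors are parallel redrawings (Whiteley, 1996). The closest earlier results are therefore in rigidity theory. Lovász and Yemini (1982) proved that 6-connected graphs are generically rigid in the plane. Their theorem does not apply here, because all agents of a cluster share one location. Placing vertex classes at the corners of a simplex is the idea behind rigid partitions; see Krivelevich et al. (2023), who extend work of Crapo, of Lindemann, and of Lew, Nevo, Peled and Raz. Our construction also uses the sides of the simplex. The main work is the matching lower bound, which uses valuations and a lattice modification in the manner of Langton (1975).

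Notation and the problem are set out in §2 and §3. The results are in §4, two examples are in §5, and §6 concludes. The Appendix states the tools we cite and proves the algebraic lemma behind the lower bounds.

## 2. Preliminaries

### 2.1. Notations

Write $\underline n=\{1,\dots,n\}$, and let $e_s$ be the $s$-th coordinate vector. The array of $2\times2$ minors of two vectors is $u\wedge v$. A tuple of real numbers is *generic* if its entries are algebraically independent over $\mathbb Q$.

### 2.2. Graph Theory

Graphs are finite and undirected, with node set $\mathcal V=\underline n$. Let $\pi=\{\mathcal V_1,\dots,\mathcal V_l\}$ be a partition of $\mathcal V$ into nonempty *clusters*, and let $a(i)$ be the index of the cluster containing $i$. A vector $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$ is *cluster-constant* if $x_i$ depends only on $a(i)$.

**Definition 1.** For $1\le k\le l-1$, the partition $\pi$ of a graph is *$k$-redundant* if the graph remains connected after deleting any $k$ or fewer clusters.

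## 3. Problem Formulation

The switching edge set $\mathcal E(t)$ is given and satisfies the following assumption, as in Pan et al. (2021).

**Assumption 1.** The edge set is constant on intervals $[t_\nu,t_{\nu+1})$, where $t_0=0$ and $t_{\nu+1}-t_\nu\ge\alpha>0$. It takes values in $\{\mathcal E_1,\dots,\mathcal E_M\}$, and each $\mathcal E_\mu$ occurs infinitely often.

The *integral graph* is $\widetilde{\mathcal G}=(\mathcal V,\widetilde{\mathcal E})$, where $\widetilde{\mathcal E}=\bigcup_\mu\mathcal E_\mu$. A *design in dimension $d$* assigns a fixed sign $\sigma_{ij}=\pm1$ to each edge of $\widetilde{\mathcal G}$. It also assigns a positive semi-definite $d\times d$ matrix $W^\mu_{ij}=W^\mu_{ji}$, possibly zero, to each edge of each $\mathcal E_\mu$. The edge weights are $A_{ij}(t)=\sigma_{ij}W_{ij}(t)$, and the agents obey

$$\dot x_i=-\sum_{j:(i,j)\in\mathcal E(t)}W_{ij}(t)\,(x_i-\sigma_{ij}x_j),\qquad\text{that is,}\qquad \dot x=-L(t)x. \tag{1}$$

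A design is *cooperative* if all signs are positive. It is *simultaneously structurally balanced*, or *balanced* for short, if $\sigma_{ij}=\epsilon_i\epsilon_j$ for some $\epsilon_i=\pm1$.

**Definition 2.** A design *realizes* $\pi$ if agents of the same cluster have the same limit for every initial state, and different clusters have different limits for almost every initial state.

The problem is to find the dimensions in which every $k$-redundant partition into $l$ clusters, of every integral graph, can be realized.

## 4. Main Results

We first reduce the problem to linear algebra. Let $L_1,\dots,L_M$ be the Laplacians of the $M$ networks, and put $S_{ij}=\bigcap_\mu\mathbf{null}(W_{ij}^\mu)$, over the networks containing the edge. The form $x^\top L_\mu x$ is a sum of nonnegative edge terms, so

$$\mathcal N:=\bigcap_\mu\mathbf{null}(L_\mu)=\{x:\ x_i-\sigma_{ij}x_j\in S_{ij}\ \text{ for all }(i,j)\in\widetilde{\mathcal E}\}. \tag{2}$$

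Any subspaces $S_{ij}$ can be obtained by using one orthogonal projector per edge.

The next lemma is known. The formula for the limit is Theorem 1 of Pan et al. (2021), and existence follows the paracontraction argument of Elsner et al. (1990).

**Lemma 1.** *Under Assumption 1, $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\mathcal N$. Hence a design realizes $\pi$ if and only if every vector of $\mathcal N$ is cluster-constant and one of them takes $l$ distinct values.*

*Proof.* The norm of $x(t)$ is nonincreasing. Let $x^*$ be an accumulation point of $x(t_\nu)$, so that $\|x(t)\|\ge\|x^*\|$ for all $t$. Choose a ball about $x^*$ on which $\|e^{-\alpha L_\mu}y\|<\|x^*\|$ for every $\mu$ with $L_\mu x^*\ne0$.

If $x(t_\nu)$ lies in this ball, the next Laplacian must annihilate $x^*$, so $\|x(t)-x^*\|$ does not increase on $[t_\nu,t_{\nu+1}]$. By induction $x(t)\to x^*$. Since every network recurs, $x^*\in\mathcal N$. The projection onto $\mathcal N$ is conserved by (1), which identifies $x^*$. The last assertion holds because a finite union of proper subspaces has measure zero. ∎

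**Remark 1.** Cooperative designs need some redundancy. Suppose that deleting $\mathcal V_b$ separates two agents of $\mathcal V_a$. Take a cluster-constant $x\in\mathcal N$ with distinct cluster values. On the component containing one of the two agents, overwrite $x$ with its value on $\mathcal V_b$. The result satisfies (2) and is not cluster-constant, so no cooperative design realizes $\pi$.

The following construction gives the upper bounds for cooperative and balanced designs.

**Lemma 2.** *If $\pi$ is $k$-redundant and $2l\le(d+1)(k+1)$, then a cooperative design in dimension $d$ realizes $\pi$. Its weights depend only on $l,k,d$ and the cluster indices at the ends of each edge.*

*Proof.* Extra coordinates can run scalar consensus, so we may take $D:=d+1=\lceil2l/(k+1)\rceil$. Then $2\le D\le l$. If $D=2$, then $k=l-1$ and each cluster is connected. In that case use weight $1$ inside clusters and $0$ between them.

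Let $D\ge3$, and read indices $s$ modulo $D$. We assign a point $q_a\in\mathbb R^D$ to each cluster. Put one cluster at each *corner* $e_s$. Put $m_s$ further clusters on *side* $s$, at distinct points

$$q_a=(1-\theta_a)e_s+\theta_ae_{s+1},\qquad \tfrac12<\theta_a<1 .$$

We require $m_{s-1}+m_s\le k-1$. Capacities that alternate between $\lfloor(k-1)/2\rfloor$ and $\lceil(k-1)/2\rceil$, starting with the former, meet this requirement. They provide $\lfloor D(k-1)/2\rfloor\ge l-D$ places.

Identify $\mathbb R^d$ with the vectors of $\mathbb R^D$ whose coordinates sum to zero, and set $S_{ij}=\mathbf{span}\{q_{a(i)}-q_{a(j)}\}$. The vector $(q_{a(i)}-e_1)_i$ lies in $\mathcal N$ and takes $l$ distinct values.

Let $y\in\mathcal N$, and attach to agent $i$ the line $\ell_i=y_i+\mathbb Rq_{a(i)}$. By (2), the lines of adjacent agents meet, and they coincide if the agents are in the same cluster.

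Let $\mathcal C_s$ be the set of clusters whose point has nonzero $s$-th coordinate. Then $|\mathcal C_s|=1+m_{s-1}+m_s\le k$. The $s$-th coordinate is constant on the line of each agent outside $\mathcal C_s$. These agents induce a connected graph, so they share one constant $c_s$. Translate all lines by $-c$, where $c=(c_1,\dots,c_D)$. Now each corner line is a coordinate axis, and each line on side $s$ lies in $\mathbf{span}\{e_s,e_{s+1}\}$.

We claim that all lines pass through $0$. A line $\ell_i$ on side $s$ that misses $0$ meets the axes at points $\alpha_ie_s$ and $\beta_ie_{s+1}$, where

$$|\beta_i|=\frac{\theta_{a(i)}}{1-\theta_{a(i)}}\,|\alpha_i|>|\alpha_i|>0 .$$

Among all such lines, on all sides, choose one with $|\beta_i|$ largest. Delete the corner cluster at $e_{s+1}$ and all clusters of $\mathcal C_s$ except that of $i$. This removes at most $k$ clusters and keeps the corner at $e_{s+2}$. So some remaining path from $i$ leaves its cluster. Let $j$ be its first node outside that cluster.

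The line $\ell_j$ meets $\ell_i$ and has zero $s$-th coordinate, so it contains $\beta_ie_{s+1}$. This forces $j$ to be on side $s+1$, with $\alpha_j=\beta_i$. Then $|\beta_j|>|\beta_i|$, a contradiction.

Undoing the translation gives $y_i=c-\lambda_iq_{a(i)}$. Summing coordinates gives $\lambda_i=\sum_sc_s$ for all $i$. Thus $y$ is cluster-constant, and Lemma 1 applies. ∎

For the converse we need one finite graph that defeats every choice of weights. It will be built from the following group, whose existence is proved in the Appendix.

**Lemma 3.** *Let $D\ge2$, $k\ge1$, $m\in\{1,2\}$ and $w_1,\dots,w_r\in\underline m$, and put $l=\sum_aw_a$. Suppose that*

$$2l>D(k+m),\qquad\text{with $l$ and $k$ even if } m=2. \tag{3}$$

*Let $q_1,\dots,q_r\in\mathbb C^D$ be such that any $D$ of them are independent, and put $\Pi_{ab}=\mathbf{span}_{\mathbb C}\{q_a,q_b\}$. Call $T\subseteq\underline r$ admissible if $\sum_{a\notin T}w_a\le k$.*

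*Then there is a nonzero finitely generated additive group $\Lambda\subset\mathbb C^D$ with the following property. For every admissible $T$, the sets $\Lambda\cap\Pi_{ab}$ with distinct $a,b\in T$ generate $\Lambda$.*

**Lemma 4.** *Let $m\in\{1,2\}$, and let (3) hold with $D=d+1$. There is a graph with a $k$-redundant partition into $l$ clusters on which every cooperative design in dimension $d$ has the following property. If $\mathcal N$ contains a cluster-constant vector taking each value on at most $m$ clusters, then $\mathcal N$ contains a vector that is not cluster-constant.*

*Proof.* A *pattern* is a surjection $f:\underline l\to\underline r$ whose fibers have sizes $w_b\le m$. Fix a pattern and generic points $p_1^*,\dots,p^*_r\in\mathbb R^d$. Apply Lemma 3 to $q_b=(p_b^*,1)$, and identify $\Lambda$ with $\mathbb Z^N$.

For each admissible $T$, choose a finite symmetric generating set of $\Lambda$ inside the planes $\Pi_{bb'}$, $b,b'\in T$. These generators span $\mathbb R^N$. So outside some ball, every lattice point has a generator step that reduces its Euclidean norm. The finitely many lattice points inside that ball are joined to $0$ by generator paths lying in a larger ball. Hence the set $X\ne\{0\}$ of lattice points in a sufficiently large ball is connected under each of these generating sets.

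Define a graph $\mathcal H_f$ on $X\times\underline l$, with clusters $X\times\{a\}$. For $a\ne b$, join $(z,a)$ to $(\tilde z,b)$ if either

- $z=\tilde z$, or
- $f(a)\ne f(b)$ and $z-\tilde z\in\Pi_{f(a)f(b)}$.

Delete at most $k$ clusters. The surviving nodes over each $z$ form a nonempty clique. The image under $f$ of the surviving indices is admissible, so the choice of $X$ connects these cliques. Thus the partition is $k$-redundant.

For $p_1,\dots,p_r\in\mathbb R^d$, consider the following linear system in $y$:

- $y_{(0,a)}=0$ for all $a$;
- $y_i=y_j$ on each edge with $f(a(i))=f(a(j))$;
- $(y_i-y_j)\wedge(p_{f(a(i))}-p_{f(a(j))})=0$ on every other edge.

At $p=p^*$, write $z=(z',z'')\in\mathbb C^d\times\mathbb C$ and put $y_{(z,a)}=z'-z''p^*_{f(a)}$. The first two conditions are immediate. If $z-\tilde z=\alpha q_{f(a)}+\beta q_{f(b)}$, then $\alpha+\beta=z''-\tilde z''$, and so

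$$y_{(z,a)}-y_{(\tilde z,b)}=(\alpha-z'')\,(p^*_{f(a)}-p^*_{f(b)}).$$

Thus $y$ is a solution. It is nonzero, since a nonzero $z$ is not parallel to every $q_b$.

The minors of the system are integer polynomials in $p$, and $p^*$ is generic. Therefore the system has deficient column rank, and a nonzero real solution, at every real $p$.

Now glue the graphs $\mathcal H_f$, over all patterns, along their cliques $\{0\}\times\underline l$. The partition of the resulting graph is $k$-redundant. A vector of $\mathcal N$ as in the statement has the form $(p_{f(a(i))})_i$ for some pattern $f$ and distinct $p_1,\dots,p_r$. Take a nonzero solution $y$ on $\mathcal H_f$ for this $p$, and extend it by zero.

Each edge difference of $y$ is a multiple of the corresponding edge difference of the given vector, so $y\in\mathcal N$. Since $y\ne0$ vanishes at a node of every cluster, it is not cluster-constant. ∎

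These lemmas give the two exact thresholds.

**Theorem 1.** *Let $1\le k\le l-1$ and $d\ge1$. Under Assumption 1, cooperative designs in dimension $d$ realize every $k$-redundant partition into $l$ clusters, of every integral graph, if and only if*

$$2l\le(d+1)(k+1).$$

*Proof.* (Sufficiency) This is Lemma 2.

(Necessity) If the inequality fails, take the graph of Lemma 4 with $m=1$. By Lemma 1, no cooperative design realizes its partition. ∎

**Theorem 2.** *Let $l$ and $k$ be even, $2\le k\le l-2$, and $d\ge1$. Under Assumption 1, simultaneously structurally balanced designs in dimension $d$ realize every $k$-redundant partition into $l$ clusters, of every integral graph, if and only if*

$$2l\le(d+1)(k+2).$$

*Proof.* If $\sigma_{ij}=\epsilon_i\epsilon_j$, the gauge transformation $x_i\mapsto\epsilon_ix_i$ (Altafini, 2013) maps $\mathcal N$ onto the space $\mathcal N^+$ of the cooperative design with the same $W_{ij}^\mu$.

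(Sufficiency) Merge the clusters in pairs. The new partition has $l/2$ parts and is $(k/2)$-redundant, so Lemma 2 realizes it cooperatively. Give the two clusters of each pair opposite signs $\epsilon$. Every vector of the resulting $\mathcal N$ is cluster-constant.

Let a vector of $\mathcal N^+$ take distinct values $p_1,\dots,p_{l/2}$. Its translates also lie in $\mathcal N^+$, and for a suitable $v$ the $l$ values $\pm(p_b+v)$ are distinct. Lemma 1 applies.

(Necessity) Suppose that the inequality fails and that a balanced design realizes the partition of Lemma 4 with $m=2$. Since $(\epsilon_iv)_i\in\mathcal N$ for every $v$, the signs $\epsilon_i$ are constant on clusters. Hence every vector of $\mathcal N^+$ is cluster-constant. A vector of $\mathcal N$ with $l$ distinct values is mapped to one that takes each value on at most two clusters. This contradicts Lemma 4. ∎

**Remark 2.** In the plane, a quarter turn converts parallel redrawings into infinitesimal motions of a bar-joint framework. Let $1\le k\le l-2$, and consider properly $l$-colored graphs whose color classes form a $k$-redundant partition. The proofs of Lemmas 2 and 4 show that all of them have an infinitesimally rigid planar framework with each class at one point if and only if $3(k+1)\ge2l$. So no constant analogous to the 6 of Lovász and Yemini exists in this setting.

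Theorem 2 shows that balanced antagonism saves little. We next allow structural imbalance.

**Theorem 3.** *Let Assumption 1 hold, and let $\widetilde{\mathcal G}$ be 4-edge-connected. Suppose that either*

1. *$\widetilde{\mathcal G}$ is not bipartite and $\pi$ is arbitrary, or*
2. *$\pi$ is 1-redundant and $l\ge3$.*

*Then for generic $p_1,\dots,p_l\in\mathbb R^2$ there is a design with signed rank-one weights for which $\mathcal N$ is spanned by $(p_{a(i)})_i$. In particular, $\pi$ is realized in dimension two.*

*Proof.* For an edge $(i,j)$ with $a=a(i)$ and $b=a(j)$, let $\mathcal R_{ij}$ be the set of linear forms

$$y\mapsto\xi^\top(y_i-\sigma y_j),\qquad \sigma=\pm1,\quad 0\ne\xi\perp p_a-\sigma p_b .$$

The weight $\sigma\xi\xi^\top$ imposes the vanishing of this form in (2). All the forms vanish at $(p_{a(i)})_i$. It is therefore enough to select one form per edge with total rank $2n-1$. By Rado's theorem (Lemma 5), it suffices to prove

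$$\operatorname{rank}\bigcup_{e\in F}\mathcal R_e+|\widetilde{\mathcal E}\setminus F|\ge2n-1\qquad\text{for all }F\subseteq\widetilde{\mathcal E}. \tag{4}$$

Use the coordinates $s_i=p_a^\top y_i/\|p_a\|^2$ and $c_i=\det(p_a,y_i)$ for $y_i$. Suppose that all forms of $\mathcal R_{ij}$ vanish. If $a=b$, then $s_i=s_j$ and $c_i=c_j=0$. If $a\ne b$, then $y_i=\alpha p_a+\beta p_b$ and $y_j=\beta p_a+\alpha p_b$ for some $\alpha,\beta$. This gives

$$c_j=-c_i,\qquad s_j-s_i=c_i\,g_{ab},\qquad g_{ab}=g_{ba}=\frac{p_a^\top p_b}{\det(p_a,p_b)}\left(\frac1{\|p_b\|^2}-\frac1{\|p_a\|^2}\right). \tag{5}$$

In both cases $y_i$ determines $y_j$. So if $(\mathcal V,F)$ has $u$ components, the rank in (4) is at least $2n-2u$. If $u\ge2$, 4-edge-connectivity gives $|\widetilde{\mathcal E}\setminus F|\ge2u$, and (4) holds. It also holds if $u=1$ and $F\ne\widetilde{\mathcal E}$.

Finally let $F=\widetilde{\mathcal E}$, and let all the forms vanish at $y$. Then $|c_i|$ is independent of $i$. It is zero if the graph has an odd cycle or an edge inside a cluster.

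Otherwise we are in case 2. Take an edge between clusters $a$ and $b$. The graphs $\widetilde{\mathcal G}-\mathcal V_a$ and $\widetilde{\mathcal G}-\mathcal V_b$ are connected and share a node. So this edge lies on a cycle with no other edge between these two clusters. Summing (5) around the cycle gives $|c_i|\,g=0$, where $g$ is $\pm g_{ab}$ plus an integer combination of the other $g_{a'b'}$. Only $g_{ab}$ has a pole along $\det(p_a,p_b)=0$, so $g\ne0$ at generic $p$.

Thus all $c_i$ vanish and all $s_i$ are equal. The rank is $2n-1$, which proves (4). ∎

**Corollary 1.** *Under Assumption 1, every $k$-redundant partition with $k\ge3$ is realized by a signed design in dimension two.*

*Proof.* Lemma 2 covers $k=l-1$, so assume $l\ge5$. Put the weight $I_2$ on all edges inside clusters, and contract these edges. The partition stays $k$-redundant. The proof of Theorem 3 allows parallel edges, so it suffices to show that the contracted graph is 4-edge-connected.

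Each node has neighbors in at least four other clusters, since otherwise deleting at most three clusters would isolate it. Suppose that a cut has at most three edges. A side with $u\le3$ nodes would send out at least $u(5-u)\ge4$ edges. So each side has at least four nodes, one of which is on no cut edge. Each side therefore meets at least five clusters. Deleting the cluster of one endpoint of each cut edge now disconnects the graph, a contradiction. ∎

## 5. Examples

Both examples are computed exactly from Lemma 1.

First let six agents switch among the path $1,2,3,4$, the path $1,6,5,4$ and the edge $(1,4)$. The partition $\{1\},\{2,6\},\{3,5\},\{4\}$ is 1-redundant, so Theorem 1 provides a cooperative design with $d=3$. One such design is

$$A_{12}=A_{16}=\mathbf{diag}(0,1,1),\qquad A_{23}=A_{65}=\mathbf{diag}(1,0,1),$$

$$A_{34}=A_{54}=\mathbf{diag}(1,1,0),\qquad A_{14}=I_3-\tfrac13\mathbf 1\mathbf 1^\top .$$

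Start with $x_4(0)=(0,0,114)$ and all other states zero. The four clusters converge to $(-25,-15,14)$, $(5,-15,14)$, $(5,15,14)$ and $(5,15,44)$.

No cooperative design with $d\le2$ works. The three differences of cluster values along the first path would be linearly dependent, which gives a nonzero vector of $\mathcal N$ supported on agents 2 and 3.

Next let five agents switch between the triangles $\{1,2,5\}$ and $\{3,4,5\}$. By Remark 1, the partition $\{1,3\},\{2,4\},\{5\}$ has no cooperative design in any dimension. Take the imbalanced weights

$$A_{12}=A_{34}=-I_2,\qquad A_{15}=A_{35}=\mathbf{diag}(0,1),\qquad A_{25}=A_{45}=\mathbf{diag}(1,0).$$

Then $\mathcal N$ consists of the vectors with $x_5=(u,v)$, $x_1=x_3=(-u,v)$ and $x_2=x_4=(u,-v)$. The partition is realized in the plane.

## 6. Conclusion

For $k$-redundant partitions into $l$ clusters, the worst-case dimension has been determined for cooperative designs, and for balanced designs when $l$ and $k$ are even. For fixed $k$, both grow linearly in $l$. With free signs and $k\ge3$, two dimensions suffice.

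The balanced threshold for odd $l$ or $k$, and the freely signed threshold for $k\le2$, are not determined here. The lower bounds use compactness and give no estimate of the size of the extremal graphs.

## 7. Appendix

Valuations are written multiplicatively and may have any rank. We write $\mathcal O$ for the valuation ring and $\mathfrak m$ for its maximal ideal.

**Lemma 5** (Rado, 1942; Perfect, 1969). *Let $(\mathcal R_e)_{e\in E}$ be a finite family of nonempty subsets of a finite-dimensional vector space. The largest rank of a selection of one vector from each $\mathcal R_e$ is $\min_{F\subseteq E}\big(\operatorname{rank}\bigcup_{e\in F}\mathcal R_e+|E\setminus F|\big)$.*

**Lemma 6** (Robinson, 1956; see van den Dries, 2014). *The theory of algebraically closed, nontrivially valued fields eliminates quantifiers in the language of rings with the relation $|x|\le|y|$. It is complete once the characteristics of the field and its residue field are fixed.*

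**Lemma 7** (Bieri and Groves, 1984; Maclagan and Sturmfels, 2015, Chapter 3). *Let $K$ be algebraically closed, with a nontrivial real valuation, and put $\Gamma=\log|K^\times|$. The image of a closed subvariety of $(K^\times)^N$ under coordinatewise $\log|\cdot|$ is the set of $\Gamma$-points of a finite union of closed polyhedra. These are defined by inequalities with integer coefficients and constants in $\Gamma$.*

We also use the fact that the integral closure of a subring of a field is the intersection of the valuation rings containing it (Zariski and Samuel, 1960).

*Proof of Lemma 3.* Condition (3) gives $r>D$, and $|T|\ge2$ for every admissible $T$. If $D=2$, every $\Pi_{ab}$ is $\mathbb C^2$ and any nonzero cyclic group works. Assume $D\ge3$.

Steps 1–3 find, for each valuation of $\mathbb C$, a lattice with the required generating property. Step 4 describes all these lattices by finitely many data, and Step 5 turns the data into a group.

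**Step 1: a potential.** Let $K$ be an algebraically closed, nontrivially valued field of characteristic zero. Let $q_1,\dots,q_r\in K^D$, with any $D$ of them independent, and let $c$ be the least absolute value of a determinant of $D$ of them.

Here $\|\cdot\|$ is the largest absolute value of an entry. The chordal distance $\delta(v,v')=\|v\wedge v'\|/(\|v\|\|v'\|)\le1$ is an ultrametric on projective space.

For $B\in SL_D(K)$ put $v_a=B^{-1}q_a$. For $R=\{a_1,a_2,\dots\}\subseteq\underline r$ put

$$H_R=\prod_{a\in R}\|v_a\|,\qquad \tau_R=\prod_{j\ge2}\ \min_{i<j}\delta(v_{a_i},v_{a_j}),\qquad h_R=H_R^2\,\tau_R .$$

The number of factors of $\tau_R$ exceeding $\rho$ is one less than the number of classes of the equivalence relation $\delta\le\rho$. So $\tau_R$ does not depend on the ordering of $R$.

Order $R$ so that every ball is an interval. Then $\tau_R$ is the product of the distances between consecutive points. Subtracting from each column a suitable multiple of the preceding one shows that

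$$|\det(u_1,\dots,u_D)|\le\prod_j\|u_j\|\prod_{j\ge2}\delta(u_{j-1},u_j).$$

If $|R|\ge D$, multiply this inequality over the $|R|$ cyclic windows of $D$ consecutive points. Since $\tau_R\le1$, we obtain

$$H_R\,\tau_R^{(D-1)/D}\ge c^{|R|/D},\qquad\text{and hence}\qquad h_R\ge c^{2|R|/D}. \tag{6}$$

Let $R_j=\{a:w_a=j\}$ and $r_j=|R_j|$. Define

$$(h(B),\kappa,\beta)=\begin{cases}(h_{\underline r}\,h_{R_2},\ 2l,\ k+2)&\text{if }r_2\ge D,\\ (h_{\underline r}\,H_{R_2},\ 2l-r_2,\ k+1)&\text{if }r_2<D.\end{cases}$$

Multiplying all $v_a$ by $\lambda$ multiplies $h$ by $|\lambda|^\kappa$. By (3), $\kappa\ge D\beta+1$. We claim that

$$h(B)\ge c^{\kappa/D}. \tag{7}$$

This follows from (6) unless $0<r_2<D$. In that case $m=2$, so $l\ge2D+2$. Put $u=D-r_2$, so that $r_1\ge2u+2$.

Apply $|\det|\le\prod\|v_a\|$ to $R_2$ together with each $u$-element subset of $R_1$. The geometric mean of these inequalities is $H_{R_2}H_{R_1}^{u/r_1}\ge c$. The number $\eta=u/(r_1-u)$ satisfies $\eta\le\frac{D-1}{D+1}\le\frac{D-2}{D-1}$, so $(2-\eta)(D-1)/D\ge1$. By (6),

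$$h(B)=H_{\underline r}^{2-\eta}\,\tau_{\underline r}\,\big(H_{R_2}H_{R_1}^{u/r_1}\big)^{1+\eta}\ge c^{(2-\eta)r/D+1+\eta}=c^{\kappa/D}.$$

**Step 2: improving a lattice.** Multiplying an $\mathcal O$-module by an absolute value means multiplying it by any scalar of that value. Put

$$\omega(B)=h(B)^{-2D}\|B\|^{-1},\qquad \mathcal L(B)=\omega(B)\,B\mathcal O^D .$$

Let $N_T(B)$ be the $\mathcal O$-module generated by

$$\frac{q_a}{\|v_a\|},\qquad \frac{(v_a)_j\,q_b-(v_b)_j\,q_a}{\|v_a\wedge v_b\|}\qquad(a,b\in T,\ a\ne b,\ j\in\underline D). \tag{8}$$

These vectors lie in $B\mathcal O^D$ and in the planes $\Pi_{ab}$. Call $B$ *good* if $N_T(B)=B\mathcal O^D$ for every admissible $T$. Replacing $B$ by $BU$, with $U\in SL_D(\mathcal O)$, changes none of $\omega$, $\mathcal L$ and $N_T$.

*Claim.* If $B$ is not good, then $\mathcal L(B)\subseteq\mathfrak m\mathcal L(B')$ for some $B'\in SL_D(K)$.

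By Nakayama's lemma, the reduction of some $B^{-1}N_T(B)$ modulo $\mathfrak m$ lies in a hyperplane. By choice of $U$, assume that this is the hyperplane where the first coordinate vanishes.

Call $a$ *inner* if $|(v_a)_1|<\|v_a\|$, and *outer* otherwise. All indices in $T$ are inner. For distinct $a,b\in T$, every minor of $v_a\wedge v_b$ involving the first coordinate has absolute value below $\|v_a\wedge v_b\|$. The value group is divisible, so there is $t$ with $|t|>1$ such that all these strict inequalities survive multiplication of their smaller sides by $|t|$.

Apply $g=\mathbf{diag}(t,1,\dots,1)$ to all $v_a$. List a set $R$ with $R\cap T$ first, then the other inner indices, then the outer ones. Each index contributes to $h_R$ its squared norm times its distance to the earlier points. These contributions change as follows.

- For an index in $T$, nothing changes.
- For another inner index, the norm is unchanged and the distance grows by a factor at most $|t|$.
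- For the first outer index, the squared norm grows by $|t|^2$. Its distance to each inner point was $1$ and cannot grow.
- For a later outer index, the squared norm grows by $|t|^2$. Its least distance was attained at an outer point, and that distance is multiplied by at most $|t|^{-1}$.

So $h_R$ grows by a factor at most $|t|^{|R\setminus T|+1}$, and $H_R$ by at most $|t|^{|R\setminus T|}$. Since $|\underline r\setminus T|+|R_2\setminus T|\le k$, the potential $h$ grows by at most $|t|^\beta$.

Put $B'=t^{1/D}Bg^{-1}\in SL_D(K)$. Then

$$h(B')\le|t|^{\beta-\kappa/D}h(B)\le|t|^{-1/D}h(B).$$

Also $\|Bg^{-1}\|\le\|B\|$ and $g^{-1}\mathcal O^D\supseteq t^{-1}\mathcal O^D$. Therefore $\mathcal L(B')\supseteq t^2t^{-1}\mathcal L(B)$, which proves the claim.

**Step 3: a maximum exists.** On $SL_D(K)^D$ define

$$\Psi(B_1,\dots,B_D)=|\det(B_1e_1,\dots,B_De_1)|\prod_j\omega(B_j).$$

By (7), $\Psi\le c^{-2\kappa D}$. We show that $\Psi$ attains a maximum.

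First let the valuation be real. The function $\Psi$ is built by products, quotients, maxima and minima from the absolute values of finitely many polynomials in the matrix entries. Include the entries themselves among these polynomials, and split the domain according to which polynomials vanish.

On a piece where $\Psi\ne0$, the nonvanishing polynomials embed the piece as a closed subvariety of a torus. There $\log\Psi$ is a continuous piecewise linear function, with integer slopes, of their log absolute values. It is bounded above, so by Lemma 7 and linear programming it attains its maximum at a $\Gamma$-point.

For fixed $D,r,w$, the existence of a maximum for all allowed $q$ is a first-order sentence. It holds in the complex Puiseux series and in each $\overline{\mathbb Q}_p$. By Lemma 6, it holds in every $K$.

**Step 4: finitely many matrices suffice.** Return to the given $q_a\in\mathbb C^D$. By Lemma 6, the statement that a tuple maximizes $\Psi$ is equivalent to a quantifier-free formula $\varphi$ in the tuple and $q$.

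The valuation rings of $\mathbb C$, including $\mathbb C$ itself, form a closed, hence compact, subset of $\{0,1\}^{\mathbb C}$. For a fixed complex tuple, $\varphi$ depends only on whether finitely many numbers lie in $\mathcal O$. So each tuple defines an open set of valuation rings.

By Step 3, these open sets cover all $\mathcal O\ne\mathbb C$. They also cover the trivial valuation. Indeed, embed $\mathbb C$ in the Puiseux series as constants. Then $c=1$, so $\Psi\le1$, with equality at any complex tuple whose first columns are independent.

Compactness now gives a finite set $\mathcal B\subset SL_D(\mathbb C)$ that contains a maximizing tuple for every valuation of $\mathbb C$.

Fix $\mathcal O\ne\mathbb C$ and put $\mathcal L=\sum_{B\in\mathcal B}\mathcal L(B)$. Maximality and Cramer's rule show that $\omega(B)Be_1\in\mathcal L$ for every $B\in SL_D(\mathbb C)$. Applying this after signed permutations of the columns gives $\mathcal L(B)\subseteq\mathcal L$.

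By Step 2, every $B$ that is not good therefore has $\mathcal L(B)\subseteq\mathfrak m\mathcal L$. By Nakayama's lemma, the good members of $\mathcal B$ already generate $\mathcal L$. Hence

$$\mathcal L=\sum_{B\in\mathcal B}\omega(B)\,N_T(B)\qquad\text{for every admissible }T. \tag{9}$$

**Step 5: from lattices to a group.** Products of additive groups denote the groups generated by products of their elements. For a nonzero finitely generated group $P\subset\mathbb C$, put $|P|=\max_{x\in P}|x|$. Then $|PQ|=|P||Q|$ and $|P+Q|=\max(|P|,|Q|)$. So the functions $\mathcal O\mapsto|P|/|Q|$ are closed under products, quotients, maxima and minima.

By (8), each generator in (9) is a fixed complex vector $u$ times such a function. Write these functions as $|P_u|/|Q|$, with a common denominator. Let $Z_T=\sum P_uu$, summed over the generators that occur for $T$, and put $Z=Z_{\underline r}\supseteq Z_T$.

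Each $Z_T$ is generated by finitely many vectors in the planes $\Pi_{ab}$, $a,b\in T$. By (9), $\mathcal OZ_T=Q\mathcal L=\mathcal OZ$ for every $\mathcal O\ne\mathbb C$. Let $\Delta_T$ and $\Delta$ be the groups generated by the determinants of $D$ vectors from $Z_T$ and $Z$, respectively. They are nonzero, and $|\Delta_T|=|\Delta|$ for every valuation.

We now use a standard integral dependence argument. Let $\gamma_1,\dots,\gamma_\nu$ be nonzero generators of $\Delta_T$, and let $x\in\Delta$. The number $x/\gamma_j$ lies in every valuation ring containing $\mathbb Z[\Delta_T/\gamma_j]$, so it is integral over that ring. Clearing denominators gives $N,s\ge1$ such that

$$\gamma_j^sx^N\in\sum_{0\le i<N}x^i\Delta_T^{N+s-i}\qquad\text{for all }j.$$

Every monomial of degree $\nu s$ in the $\gamma_j$ is divisible by some $\gamma_j^s$. Hence the group $J_x=\sum_{0\le i<N}x^i\Delta_T^{N+\nu s-1-i}$ satisfies $xJ_x\subseteq\Delta_TJ_x$. The product $J_T$ of the $J_x$, over a finite generating set of $\Delta$, then satisfies $J_T\Delta\subseteq J_T\Delta_T$.

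Cramer's rule gives $\Delta_TZ\subseteq\Delta Z_T$. Therefore

$$J_T\Delta_TZ\subseteq J_T\Delta Z_T\subseteq J_T\Delta_TZ_T .$$

Let $J=\prod_TJ_T\Delta_T$, over all admissible $T$. Then $\Lambda=JZ$ is nonzero and finitely generated, and $\Lambda=JZ_T$ for every admissible $T$. Multiplication by scalars preserves each plane $\Pi_{ab}$, so $\Lambda$ has the required property. ∎
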